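# The Accuracy of Total Variation Zooming at Edges, Corners and Junctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the error made when a planar image is recovered from its exact averages on pixels of size $h$ by minimizing the total variation. Suppose the image is piecewise constant, and its edges are finitely many $C^3$ arcs which leave each vertex in distinct directions, none parallel to the grid. Then every minimizer has $L^1$ error $O(h^2\log(1/h))$. If the image has a corner or a junction, every minimizer has error at least $ch^2$ for small $h$. The proof is local and needs no source condition. For an arbitrary image of bounded variation, we show that the edges not parallel to the grid contribute only $o(h)$ to the error.

**Keywords:** total variation, zooming, super-resolution, error estimates, corners, junctions

## 1. Introduction

Total variation zooming is due to Guichard and Malgouyres [9, 13], following the restoration model of [14]. Among all the functions which would have produced the recorded pixels, it selects one of least total variation. Chambolle [3, Section 5] solves this problem numerically when the pixels are averages over squares, and obtains convincing pictures. A sharp edge is not necessarily in the right place, however. Our purpose is to measure the distance between the zoom and the true image.

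For pixels of size $h$, the Poincaré inequality gives an $L^1$ error $O(h)$. No linear interpolation does better in the worst case, even on straight edges. Call a direction *oblique* if it is parallel to neither axis of the grid. We prove three results.

- Suppose an image is two-valued within distance $t\gg h$ of a $C^3$ piece of edge whose ends are oblique. Under a bound on its variation there, a zoom locates this edge to within $O(h^2/t)$, whatever else the image contains (Theorem 4.1).
- For a piecewise constant image whose edges are $C^3$ arcs leaving each vertex in distinct oblique directions, the $L^1$ error is $O(h^2\log(1/h))$. For every such image with a corner or a junction, this is optimal up to the logarithm (Theorem 5.1).
- For any image of bounded variation, the oblique edges do not contribute to the error at order $h$ (Theorem 6.1). This also holds for a periodic version of the discrete problem of [3], when the zoom factor tends to infinity and the parameter $\lambda$ is $o(h^2)$.

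The first two results assume exact data. The usual error analysis for isotropic total variation [2, 4, 7, 11] rests on a source condition, which fails at a corner. We replace it with a comparison argument that preserves every pixel value. Related work is discussed at the end of Section 5.

## 2. Notations and Preliminary Remarks

Images are functions on the torus $\Omega=\mathbb R^2/\mathbb Z^2$. (The problem on a square reduces to a periodic one by even reflection.) For $v\in BV(\Omega)$ we write $Dv=\nu_v|Dv|$ and $J(v)=|Dv|(\Omega)$, and we refer to [1] for the properties of such functions.

Let $h=1/N$. The *pixels* are the open squares of the grid $h\mathbb Z^2$, and $A$ replaces a function by its mean on each pixel. A *zoom* of $u\in BV(\Omega)$ is any solution of

$$\min\{J(v):\ Av=Au\}.\tag{1}$$

Zooms exist by compactness, but need not be unique. We write $w=v-u$. Working in *pixel units* means dilating the plane so that $h=1$.

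If $w$ has zero mean on a pixel $P$, the Poincaré and trace inequalities give

$$\frac1h\int_P|w|+\int_{\partial P}|w|\le C|Dw|(P).\tag{2}$$

Also, for every $\varphi$,

$$J(A\varphi)\le \frac4h\|A\varphi\|_1.\tag{3}$$

*Remark.* Let $u_a$ be the characteristic function of the band $\{a<y-x<1/2\}$. Its pixel values are quadratic polynomials in $a\in[0,h]$. Hence $A$ annihilates $u_0-3u_{h/3}+3u_{2h/3}-u_h$, whose $L^1$ norm is $4h/3$. Every linear reconstruction therefore has error at least $h/6$ on one of these four images.

We first show that the variation of a zoom decays exponentially away from that of $u$.

**Lemma 2.1.** *Let $v$ be a zoom of $u$, and let $Q_k$ be the open square of side $(2k+1)h$ concentric with a given pixel. There is an absolute constant $\gamma<1$ such that, if $2k+3<N$,*

$$|Dv|(Q_k)\le\gamma|Dv|(Q_{k+1})+|Du|(Q_{k+1}).$$

**Proof:** The function equal to $u$ in $Q_k$ and to $v$ elsewhere is admissible in (1). Estimating the outer trace of $w$ on $\partial Q_k$ by (2), we get

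$$|Dv|(Q_k)\le|Du|(\overline Q_k)+C(|Dv|+|Du|)(Q_{k+1}\setminus\overline Q_k).$$

Add $C|Dv|(Q_k)$ to both sides and divide by $1+C$. □

Near an edge $y=f(x)$ with $|f'|\le M$, we use the area-preserving coordinates $(x,r)$, where $r=y-f(x)$. Expressions such as $v(x,r)$ refer to these coordinates, while pixels always belong to the original grid. We denote by $(p,q)$ the derivative of $v$ with respect to $(x,r)$, which is a pair of measures.

With $z=(-f',1)/\sqrt{1+f'^2}$, the *excess* of $v$ is the measure

$$\mu_v=|Dv|-z\cdot Dv=\tfrac12|\nu_v-z|^2\,|Dv|.$$

It is subadditive and positively homogeneous in $v$. Up to factors depending on $M$, it is comparable to $F(p,q)$, where

$$F(p,q)=\sqrt{p^2+q^2}-q.$$

Indeed, each is comparable to the length of the gradient times the square of its angle with the normal to the edge, in the respective coordinates.

For $0<\eta\le1$, $0\le\psi\le1$ and $\sigma\in\mathbb R$, we have

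$$2q^-\le F,\qquad p^2\le2F\sqrt{p^2+q^2},\qquad |p|\le\eta q+\frac2\eta F,\tag{4}$$

$$F(\psi p-\sigma q,q)\le4F(p,q)+\sigma^2|q|.\tag{5}$$

For (4), use $p^2=F(F+2q)$. For (5), use the subadditivity of $F$, together with $F(p,q/2)\le2F(p,q)$ and $F(\sigma q,q)\le\sigma^2|q|/2+2q^-$.

## 3. An Edge at the Scale of a Pixel

In this section we use pixel units, and $v$ is any function of bounded variation. We fix an integer $M\ge1$ and set $L=2M+3$. Constants depend only on $M$.

For a pixel $P$, let $P^\pm=P\pm(0,L)$, and let $P^*$ be the convex hull of $P^+\cup P^-$. The mean of $v$ on $P$ is denoted by $v_P$.

**Lemma 3.1.** *Let $z$ be a continuous unit vector field on $P^*$ with $z_2\ge1/(M+1)$, and let $\mu_v=|Dv|-z\cdot Dv$. Then*

$$\int_P(v-v_{P^+})^++\int_P(v_{P^-}-v)^+\le C\mu_v(P^*).$$

**Proof:** If $\zeta\in P^+-P$, then $\zeta\cdot z\ge1$ and $|\zeta|\le C$. A unit vector $\nu$ with $\zeta\cdot\nu<0$ therefore satisfies $|\nu-z|\ge1/C$. Hence

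$$\int_{P\cap(P^+-\zeta)}(v(X)-v(X+\zeta))^+\,dX\le(\zeta\cdot Dv)^-(P^*)\le C\mu_v(P^*).$$

Integrating in $\zeta$ and using Jensen's inequality bounds the first term. The second is symmetric. □

Now let $u=\mathbf 1_{\{r>0\}}$, with $|f'|\le M$. A pixel is *cut* if the edge meets it. Cut pixels lie in $\{|r|<L\}$. Let $\bar v$ be the truncation of $v$ to $[0,1]$, and set

$$w^\circ=(\bar v-u)\mathbf 1_{\{|r|<L\}}.$$

Then $|w^\circ|\le1$ and $rw^\circ\le0$.

The pixel values of $u$ lie in $[0,1]$, so Lemma 3.1 bounds $\int_P|v-\bar v|$. On an uncut pixel $\bar v-u$ has constant sign, so that $\int_P|\bar v-u|\le|w_P|+\int_P|v-\bar v|$. We obtain

$$\int_P|w-w^\circ|+\mathbf 1_{\{P\text{ uncut}\}}\int_P|w^\circ|\le C\big(\mu_v(P^*)+|w_P|+|w_{P^+}|+|w_{P^-}|\big).\tag{6}$$

A *column* is an interval $B=(i,i+1)$ with $i\in\mathbb Z$, and we set $B^*=(i-L,i+1+L)$. For a pixel $P$, let

$$T_P=\{x:\ (x,f(x))\in P\}.$$

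The next lemma says that the blur of an oblique edge is visible in the pixel values. It also describes how these values change when the blur is squeezed or shifted.

**Lemma 3.2.** *Assume $1/M\le|f'|\le M$ and $|f''|\le M$ on $B^*$. Let $Z=\{x\in B^*,\ |r|<3L\}$, and let $\kappa\ge0$ satisfy*

$$\mu_v(Z)+\sum_{P\subset Z}|w_P|\le\kappa^2,\qquad|p|(Z)\le\kappa.$$

*(a) For a.e. $x\in B^*$,*

$$\Big|\int w^\circ dr\Big|+\int|r||w^\circ|\,dr\le C\kappa,\qquad\int|w^\circ|\,dr\le C\sqrt\kappa.$$

*(b) For every measurable $\psi:B\to[0,1]$ and every pixel $P$ over $B$,*

$$\Big|\int_Pw^\circ(x,r/\psi(x))\Big|\le C(\kappa|T_P|+\kappa^2),$$

*where the integrand is $0$ if $\psi(x)=0$.*

*(c) If $\xi$ is Lipschitz with $|\xi|+|\xi'|\le\min\{\kappa,1/(2M)\}$ on $B$, then for every pixel $P$ over $B$,*

$$\Big|\int_P\big(w^\circ(x,r-\xi(x))-w^\circ(x,r)\big)\Big|\le C\kappa^2.$$

**Proof:** All the left-hand sides are bounded, so we may assume $0<\kappa\le1$. Let $\omega(r)$ be the essential oscillation of $w^\circ(\cdot,r)$ on $B^*$. Truncation does not increase the variation in $x$, so

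$$\int\omega(r)\,dr\le\kappa.\tag{7}$$

By (6), the integral of $w^\circ$ over any union of pixels over $B^*$ is $O(\kappa^2)$. With (7), this shows that $m(x)=\int w^\circ dr$ satisfies $|m|\le C\kappa$ on $B^*$.

For a column $B'\subset B^*$ and $j\in\mathbb Z$, put

$$G(B',j)=\int_{B'}\!\int\big|\mathbf 1_{\{f+r>j\}}-\mathbf 1_{\{f>j\}}\big|\,|w^\circ|\,dr\,dx.$$

Since $rw^\circ\le0$, the same integrand without absolute values has constant sign. Therefore

$$G(B',j)=\Big|\int_{\{x\in B',\,y>j\}}w^\circ-\int_{B'\cap\{f>j\}}m\Big|.$$

The same identity holds with $y<j$ and $f<j$. It follows that

$$G(B',j)\le C\kappa^2+C\kappa\min\big\{|B'\cap\{f>j\}|,\ |B'\cap\{f<j\}|\big\}.\tag{8}$$

(a) Only a bounded number of the $G(B',j)$ are nonzero. Summing them gives

$$\int_{B^*}\!\int\big|\lfloor f+r\rfloor-\lfloor f\rfloor\big|\,|w^\circ|\,dr\,dx\le C\kappa.$$

The integral of $y\mapsto|\lfloor y+r\rfloor-\lfloor y\rfloor|$ over any unit interval is $|r|$, and $f(B^*)$ contains such an interval. Thus

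$$\int_{B^*}\big|\lfloor f+r\rfloor-\lfloor f\rfloor\big|\,dx\ge|r|/M.$$

Together with (7), this yields $\int|r||w^\circ|\,dr\le C\kappa$ for a.e. $x$. Splitting at $|r|=\sqrt\kappa$ gives the last bound in (a).

(b) Let $P$ lie between the heights $j$ and $j+1$. After a change of variable, the integral is

$$\int_B\!\int\mathbf 1_{\{j<f+\psi r<j+1\}}\,\psi\,w^\circ\,dr\,dx.$$

Since $f+\psi r$ lies between $f$ and $f+r$, this differs from $\int_{T_P}\psi m$ by at most $G(B,j)+G(B,j+1)$. If $|T_P|\ge1/M$, (8) proves the claim. Otherwise, either $f\le j+1$ on $B$ or $f\ge j$ on $B$. In both cases the minimum in (8) is at most $|T_P|$, at height $j$ and at height $j+1$.

(c) The integral equals $\Phi_j-\Phi_{j+1}$, where

$$\Phi_j=\int_B\int_{j-f-\xi}^{j-f}w^\circ\,dr\,dx.$$

Let $W(r)$ be the mean of $w^\circ(\cdot,r)$ over $B$. For fixed $r$, only the $x$ with $|f(x)+r-j|\le\kappa$ contribute to $\Phi_j$, and they form a set of measure at most $2M\kappa$. By (7),

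$$\Phi_j=\int_0^1\!\int_B\xi(x)\,W\big(j-f(x)-s\xi(x)\big)\,dx\,ds+O(\kappa^2).$$

For fixed $s$, take $r=j-f-s\xi$ as the new variable. If $x_0\in\overline B$ minimizes $|j-f|$, then $|x-x_0|\le2M(|r|+\kappa)$. Hence

$$\frac{\xi(x)}{|f'(x)+s\xi'(x)|}=\frac{\xi(x_0)}{|f'(x_0)|}+O(\kappa|r|+\kappa^2).$$

By (a), the remainder contributes $O(\kappa^2)$. The limits of integration in $r$ are within $\kappa$ of $j-f(i)$ and $j-f(i+1)$. It is therefore enough to prove that

$$\Big|\int_{r_*}^\infty W\,dr\Big|\le C\kappa\qquad\text{for }r_*=j-f(i'),\quad i'\in\{i,i+1\}.$$

Suppose $r_*\ge0$. In the column adjacent to $i'$ on which $f<f(i')$, all pixels above height $j$ are uncut. Up to a null set, they contain the points over this column with $|x-i'|<\kappa$ and $r>r_*+M\kappa$. Thus (6) gives

$$\kappa\int_{r_*+M\kappa}^\infty(|W|-\omega)\,dr\le C\kappa^2.$$

With (7) and $|W|\le1$, we find $\int_{r_*}^\infty|W|\le C\kappa$. If $r_*<0$, the symmetric argument gives $\int_{-\infty}^{r_*}|W|\le C\kappa$, and we conclude since $|\int W|\le C\kappa$. □

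## 4. The Local Estimate

Let $I$ be a closed interval, possibly a single point, and let $I(s)$ be its open $s$-neighborhood. Given $f$, we consider the windows

$$U(s)=\{x\in I(s),\ |y-f(x)|<s\}.$$

We say that $u$ has a *regular edge at scale $t$*, with constant $M$ and jump $a>0$, if:

- $|I|\le Mt$, $f\in C^3(I(4t))$, and $|f'|+t|f''|+t^2|f'''|\le M$;
- $|f'|\ge1/M$ on $I(4t)\setminus I$;
- $U(4t)$ embeds in $\Omega$, and $u=a_0+a\mathbf 1_{\{r>0\}}$ there for some constant $a_0$.

The axes may be exchanged or reversed. Over $I$ the edge may have horizontal parts. Outside $U(4t)$ the image $u\in BV(\Omega)$ is arbitrary.

**Theorem 4.1.** *Suppose $u$ has a regular edge at scale $t$, and let $v$ be a zoom of $u$ with $|Dv|(U(4t))\le Mat$. There is $C=C(M)$ such that, if $t\ge Ch$,*

$$\int_{-t}^t|v-u|(x,r)\,dr\le Ca\frac{h^2}t\quad\text{for a.e. }x\in I(t),\qquad\mu_v(U(t))\le Ca\frac{h^4}{t^3}.$$

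*In particular $\int_{U(t)}|v-u|\le Cah^2$.*

For a fixed image and window, the hypothesis on $|Dv|$ holds with $M$ independent of $h$, because $J(v)\le J(u)$.

**Proof:** We use pixel units, with $a_0=0$ and $a=1$. The scale $t$ becomes a large number $n$.

*Step 1. Reduction to a band.* Let $P$ be a pixel meeting $U(3n)$, at height $r$. The squares $Q_k$ around $P$ lie in $U(4n)$ for $k\le cn$. They satisfy $|Du|(Q_k)\le C(k+1)$, and $|Du|(Q_k)=0$ if $k\le c|r|-C$. Iterating Lemma 2.1 gives

$$|Dv|(\overline P)\le Ce^{-c|r|}.\tag{9}$$

We set $w$ to zero on those of these pixels which do not meet $\{|r|<n\}$. By (2) and (9), this changes $Dv$ in $U(3n)$ by a measure of mass at most $Cn^{-3}$. We keep the name $v$ for the new function, and extend it by $\mathbf 1_{\{r>0\}}$ to the band $I(3n)\times\mathbb R$. It still satisfies (9) and $Aw=0$. Moreover,

$$|Dv|(U(3n))\le|Dv'|(U(3n))+Cn^{-3}\tag{10}$$

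whenever $v'-v$ has compact support in $U(3n)$ and $A(v'-v)=0$.

Put $E(s)=\mu_v(I(s)\times\mathbb R)$. Our aim is to show that

$$E(s)\le C\big(E(s')-E(s)\big)+C(s'-s)^{-3}\tag{11}$$

for $n\le s<s'\le2n$ with $s'-s\ge12L$. We write

$$\ell=(s'-s)/3,\qquad\Lambda=I(s')\setminus I(s),\qquad\delta=E(s')-E(s).$$

Let $B$ be a column with $B^*\subset\Lambda$. By (9), $|Dv|(B^*\times\mathbb R)\le C$. By (4) and the Cauchy–Schwarz inequality, Lemma 3.2 therefore applies with $\kappa_B=C\mu_v(B^*\times\mathbb R)^{1/2}$. These numbers satisfy $\kappa_B\le C$ and $\sum_B\kappa_B^2\le C\delta$. We also have

$$\int_{B\times\mathbb R}|w-w^\circ|\le C\kappa_B^2,\qquad\int_{B\times\mathbb R}r^2\,d|q|\le C\kappa_B.\tag{12}$$

The first bound is (6). For the second, (9) and the Cauchy–Schwarz inequality give $\int_{B\times\mathbb R}(1+r^2)\,d\mu_v\le C\kappa_B$. Then (6) and Lemma 3.2(a) give $\int_{B\times\mathbb R}|r||w|\le C\kappa_B$. It remains to write

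$$\int r^2\,d|q|=-2\int rw+2\int r^2\,dq^-$$

and to use (4).

*Step 2. Squeezing the zoom onto the edge.* Let $\psi$ be $0$ on $I(s+\ell)$, $1$ outside $I(s+2\ell)$, and affine on the two ramps in between. Define

$$v_1(x,r)=u+w(x,r/\psi(x)),$$

with $v_1=u$ where $\psi=0$. No jump is created at the feet of the ramps, since $\int|v_1-u|\,dr=\psi\int|w|\,dr$.

Where $\psi>0$ we have $v_1=v(x,r/\psi)$. Its derivative is the image of $(\psi p-r\psi'q,\ q)$ under the map $(x,r)\mapsto(x,\psi r)$. By (5) and (12),

$$\mu_{v_1}(\Lambda\times\mathbb R)\le C\delta+C\ell^{-2}\sum_{B\text{ meets a ramp}}\kappa_B\le C(\delta+\ell^{-3}).\tag{13}$$

The last step uses $\ell^{-2}\kappa_B\le\kappa_B^2+\ell^{-4}$.

The pixel values of $v_1$ differ from those of $u$ only over the columns that meet a ramp. By Lemma 3.2(b) and (12), there are numbers $b_P$, zero over all other columns, such that

$$|b_P|\le C\kappa_B|T_P|\quad(P\text{ over }B),\qquad\sum_P\Big|\int_P(v_1-u)-b_P\Big|\le C\delta.\tag{14}$$

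*Step 3. Restoring the pixel values.* Removing the errors $b_P$ by means of (3) would have a cost linear in $\kappa_B$. We cancel them instead by a small displacement, whose cost is quadratic.

In $\Lambda$, the nonempty $T_P$ are the intervals between consecutive points of $\mathbb Z\cup f^{-1}(\mathbb Z)$. Call such an interval *short* if its length is less than $1/(2M)$. On each component of $\Lambda$, both $\mathbb Z$ and $f^{-1}(\mathbb Z)$ are $1/M$-separated. Hence two short intervals are never adjacent.

We define a continuous function $\xi_0$ as follows. On the closure of a short interval, it equals $b_P/|T_P|$. At all other end points it is zero. On each remaining interval it is the polynomial of degree at most two with these end values and with integral $b_P$. Then $\xi_0$ has compact support in the interior of $\Lambda$, and by (14)

$$\int_{T_P}\xi_0=b_P\ \text{ for all }P,\qquad|\xi_0|+|\xi_0'|\le C\hat\kappa_B\ \text{ on }B.$$

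Here $\hat\kappa_B$ is the largest of the numbers $\kappa$ attached to $B$ and its two neighbors.

Since $\hat\kappa_B\le C$, we can fix $\theta=\theta(M)\in(0,1/2)$ such that $\xi=\theta\xi_0/(1-\theta)$ satisfies $|\xi|+|\xi'|\le1/(2M)$. Let

$$v_2(x,r)=v(x,r-\xi(x)).$$

Its derivative is the image of $(p-\xi'q,\ q)$ under the shift, so (5) gives

$$\mu_{v_2}(\Lambda\times\mathbb R)\le C\delta.\tag{15}$$

To find its pixel values over a column $B$, we split $v=u+w^\circ+(w-w^\circ)$.

- Shifting $u$ changes its integral on $P$ by $-\int_{T_P}\xi+O(\hat\kappa_B^2)$. Indeed, the $x\in B$ where $f(x)$ is within $\sup_B|\xi|$ of an integer form a set of measure $O(\hat\kappa_B)$.
- Shifting $w^\circ$ changes its integral on $P$ by $O(\hat\kappa_B^2)$, by Lemma 3.2(c) with $\kappa=C\hat\kappa_B$.
- Shifting $w-w^\circ$ produces changes of total size $O(\kappa_B^2)$, by (12).

The first two changes affect a bounded number of pixels over $B$. Hence

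$$\sum_P\Big|\int_P(v_2-u)+\frac\theta{1-\theta}b_P\Big|\le C\delta.$$

By (14), the function $v_3=\theta v_1+(1-\theta)v_2$ satisfies $\|A(v_3-u)\|_1\le C\delta$. We set

$$v'=v_3-A(v_3-u).$$

This function is admissible in (10). It equals $\theta u+(1-\theta)v$ over $I(s)$, and it equals $v$ except over a union of columns compactly contained in $I(s')$. Since $\mu_u=0$, we deduce from (3), (13) and (15) that

$$E':=\mu_{v'}(I(s')\times\mathbb R)\le(1-\theta)E(s)+C(\delta+\ell^{-3}).\tag{16}$$

*Step 4. Comparison.* The function $H=\operatorname{div}z$ depends only on $x$, and $|H'|\le Cn^{-2}$. After an integration by parts, (10) gives

$$E(s')\le E'+\Big|\int H\,(v'-v)\Big|+Cn^{-3}.$$

On each column $B$, the function $x\mapsto\int w\,dr$ has zero mean and variation at most $|p|(B\times\mathbb R)$. Hence

$$\Big|\int_{B\times\mathbb R}Hw\Big|\le Cn^{-2}|p|(B\times\mathbb R)\le Cn^{-2}\Big(\eta+\frac1\eta\,\mu_v(B\times\mathbb R)\Big),$$

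where we used (4) and $q(B\times\mathbb R)=1$. The same bound holds for $v'$. Taking $\eta=1/(\varepsilon n^2)$ and summing over the $O(n)$ columns concerned, we get

$$E(s')\le E'+C\varepsilon\big(E(s')+E'\big)+C\varepsilon^{-1}n^{-3}.$$

We insert (16) and fix $\varepsilon$ small compared with $\theta$. (Then $\eta\le1$ for $n$ large.) Since $\ell\le n$, this proves (11).

*Step 5. Iteration.* We rewrite (11) as

$$E(s)\le\gamma_1E(s')+C(s'-s)^{-3},\qquad\gamma_1=\gamma_1(M)<1.$$

Apply this along $s_0=n$, $s_k=s_{k-1}+n/(2k^2)$, which is allowed for $k\le c\sqrt n$. Since $E(2n)\le Cn$,

$$E(n)\le Cn^{-3}\sum_{k\ge1}k^6\gamma_1^{k-1}+Cn\,\gamma_1^{c\sqrt n}\le Cn^{-3}.$$

This is the second assertion of the theorem.

It follows that some column with $B^*\subset I(n)\setminus I$ has $\mu_v(B^*\times\mathbb R)\le Cn^{-4}$. Lemma 3.2(a) applies there with $\kappa=Cn^{-2}$, and with (6) it gives $\int_{B\times\mathbb R}|w|\le C/n$.

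Finally, the variation of $x\mapsto\int|w|\,dr$ on $I(n)$ is at most $|p|(I(n)\times\mathbb R)$. By (4) with $\eta=n^{-2}$, this is at most $C/n$. Hence $\int|w|\,dr\le C/n$ for a.e. $x\in I(n)$. Step 1 did not modify $v$ in $U(n)$, so the proof is complete. □

*Remark.* The excess is a classical tool in the regularity theory of minimal surfaces, where (11) corresponds to the reverse Poincaré inequality (see [12]). It is also a localized form of the Bregman distance of [2]. The iterations in Lemma 2.1 and Step 5 use Widman's hole-filling device [16]. The difficulty specific to zooming is the presence of one constraint per pixel, including pixels that the edge barely touches. It is resolved by the factor $|T_P|$ in Lemma 3.2(b) and by Lemma 3.2(c).

## 5. Corners and Junctions

We call $u$ a *cartoon* if it is locally constant outside a nonempty finite union $\Gamma$ of regular embedded arcs with the following properties:

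- each arc is $C^3$ up to its end points, which we call *vertices*;
- the arcs meet only at common end points, and leave each vertex in distinct directions;
- $u$ has a nonzero jump across each arc.

Closed edges are cut into arcs. A vertex is *singular* unless exactly two arcs leave it, in opposite directions. The singular vertices are thus the corners and the junctions.

The cartoon is *in general position* if the tangent to each arc is oblique at both of its end points. This excludes only finitely many orientations of the grid.

**Theorem 5.1.** *Let $u$ be a cartoon in general position. There are $C,h_0>0$, depending on $u$, such that for $h\le h_0$ every zoom $v$ of $u$ satisfies*

$$\|v-u\|_1\le Ch^2\log(1/h).$$

*If $u$ has a singular vertex, there is also $c>0$, depending on $u$, such that for $h\le h_0$ every zoom satisfies*

$$\|v-u\|_1\ge ch^2.$$

**Proof:** *Upper bound.* Every square $Q$ of side $t$ satisfies $|Du|(Q)\le Ct$, and $J(v)\le J(u)$. Iterating Lemma 2.1 and using (2), we obtain

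$$|Dv|(Q)\le Ct\quad\text{if }t\ge h,\qquad\int_P|w|\le Ch^2e^{-c\operatorname{dist}(P,\Gamma)/h}.\tag{17}$$

The first bound provides the hypothesis on $|Dv|$ in Theorem 4.1 at every scale.

Let $V$ be the set of vertices. Near a vertex, each arc is a graph whose slope is bounded away from $0$ and $\infty$. At distance $\rho$ from the vertex, it is at distance at least $c\rho$ from the other arcs. So for each dyadic $\rho$ between $Ch$ and a fixed small $\rho_0$, the part of $\Gamma$ at distance between $\rho$ and $2\rho$ from $V$ is covered by a bounded number of windows $U(t/2)$. In each of them $u$ has a regular edge at scale $t=c\rho$, with $I$ a point and $M$ independent of $\rho$.

Each point of $\Gamma$ at distance at least $\rho_0$ from $V$ also lies in a window $U(t/2)$ of a regular edge, with $t$ independent of $h$. This is clear if its tangent is oblique. If its tangent is horizontal, follow the arc in both directions until the absolute slope first reaches a small fixed positive value. By general position this happens before the end points. The piece obtained is a graph over an interval $I$, and we take $t$ small. Vertical tangents are treated in the same way. By compactness, finitely many of these windows suffice.

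We now have $O(\log(1/h))$ windows $U(t)$. By Theorem 4.1, each contributes $O(h^2)$ to the error. A point $X$ outside all of them satisfies

$$\operatorname{dist}(X,\Gamma)\ge c\operatorname{dist}(X,V)-Ch.$$

By (17), such points contribute at most $Ch^2\sum_Pe^{-c\operatorname{dist}(P,V)/h}\le Ch^2$.

*Lower bound.* Suppose that $\|v_h-u\|_1=o(h^2)$ for some zooms $v_h$, along a sequence $h\to0$. We use pixel units, with the origin at a singular vertex. Then $v_h\to u_0$ in $L^1_{\rm loc}(\mathbb R^2)$, where $u_0$ is constant on each of finitely many sectors and takes different values on adjacent ones.

Choose one sector where $u_0$ is largest and one where it is smallest. Since the vertex is singular, one of the two has angle less than $\pi$. In that sector, consider the isosceles triangle with apex $0$ and legs of length $s$. Let $u_0+\varphi$ be obtained by giving this triangle the nearer of the values on the adjacent sectors.

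This lowers the variation by a positive multiple of $s$, while $\|\varphi\|_1=O(s^2)$. We fix $s$ so small that, for every disc $D_\sigma$ of center $0$ and radius $\sigma>s$,

$$|D(u_0+\varphi)|(D_\sigma)+4\|\varphi\|_1<|Du_0|(D_\sigma).\tag{18}$$

Along a subsequence, there is $\sigma>s$ such that the traces of $v_h$ on $\partial D_\sigma$ converge to $u_0$ in $L^1$. Let $v_h'$ equal $u_0+\varphi$ in $D_\sigma$ and $v_h$ outside. The function $v_h'-A(v_h'-v_h)$ is admissible in (1), so (3) gives

$$|Dv_h|(D_\sigma)\le|D(u_0+\varphi)|(D_\sigma)+4\|\varphi\|_1+o(1).$$

By lower semicontinuity, this contradicts (18). □

*Remark.* We have not determined whether the logarithm is needed. It comes from integrating the bound $h^2/t$ of Theorem 4.1 along the arcs leaving a vertex.

*Remark.* Malgouyres and Guichard [13] analyze the preservation of edge directions by zooming methods. Fatemi, Amini, Baboulaz and Vetterli [8] give a condition on the pixel values under which total variation minimization has a binary solution. The stability results of [4, 7, 11] concern small noise with a fixed operator, mainly under source conditions. Holler and Wirth [10] obtain exact recovery for the anisotropic total variation, from Fourier data, when the edges are parallel to the axes.

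Error bounds of second and higher order from cell averages are proved in [5, 6] for a smooth interface between two known values. The methods there fit a parametrized curve locally, and [6] also tests them on corners. Summing pixel values along a column to locate an edge, as we do in Lemma 3.2, is standard in that field. Theorem 5.1 shows that the convex problem (1) is nearly of second order without being given the gray levels, the edges or the vertices.

## 6. Arbitrary Images

We finally allow shading, texture and rough edges. Recall that $X$ is a *jump point* of $u\in BV(\Omega)$ if

$$\rho^{-2}\int_{\{|Y-X|<\rho\}}|u-u_X|\,dY\to0\qquad(\rho\to0),\tag{19}$$

where $u_X$ takes two distinct constant values on the two sides of a line through $X$. Let $\Sigma$ be the set of jump points at which this line is oblique.

We use Reshetnyak's continuity theorem [1, Theorem 2.39]: if $v_h\to u$ in $L^1$ and $J(v_h)\to J(u)$, then for every continuous $\Phi$,

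$$\int\Phi(X,\nu_{v_h})\,d|Dv_h|\to\int\Phi(X,\nu_u)\,d|Du|.$$

**Theorem 6.1.** *Let $u\in BV(\Omega)$. Let $v_h$ be zooms of $u$ or, more generally, functions with*

$$\limsup_{h\to0}J(v_h)\le J(u),\qquad\|A(v_h-u)\|_1=o(h).$$

*There is an absolute constant $C$ such that, for every closed set $S\subset\Omega$,*

$$\limsup_{h\to0}\frac1h\int_S|v_h-u|\le C|Du|(S\setminus\Sigma).$$

*In particular, $\|v_h-u\|_1=o(h)$ if $Du$ is concentrated on $\Sigma$.*

**Proof:** By the Poincaré inequality $v_h\to u$ in $L^1$, and hence $J(v_h)\to J(u)$. Fix $\varepsilon>0$. The theorems of Lusin and Egorov provide a continuous field $z$ with $|z|\le1$ and a compact set $K\subset\Sigma$ such that:

- $\int|\nu_u-z|\,d|Du|\le\varepsilon$ and $|Du|(\Sigma\setminus K)\le\varepsilon$;
- on $K$, $z=\nu_u$ is the normal to the line of $u_X$;
- the two values of $u_X$ are continuous on $K$, and (19) is uniform on $K$.

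The measures $\tau_h=|\nu_{v_h}-z|\,|Dv_h|$ converge weakly to $|\nu_u-z|\,|Du|$. This limit has mass at most $\varepsilon$ and does not charge $K$. For a pixel $P$, let $\hat P$ be the concentric disc of radius $6h$.

*Pixels with $\hat P\cap K=\emptyset$.* Write the value of $z$ at the center of $P$ as a nonnegative multiple of a unit vector $z_P$. Then $|\nu-z_P|\le2|\nu-z|+o(1)$ on $\hat P$, uniformly in $P$ and in the unit vector $\nu$.

After a symmetry of the grid, Lemma 3.1 applies with $M=1$ and the constant field $z_P$. Combining it with the Poincaré inequality for $u$, we get

$$\int_P|w|\le C\|Aw\|_{L^1(\hat P)}+Ch\big(|Du|+\tau_h+o(1)|Dv_h|\big)(\hat P).$$

The sum over those of these pixels which meet $S$ is at most $Ch\big(|Du|(S\setminus\Sigma)+\varepsilon\big)+o(h)$.

*Pixels with $\hat P\cap K\ne\emptyset$.* Constants may now depend on $K$. The uniformity in (19) and the Poincaré inequality show that $|Du|$ gives mass at least $ch$ to each disc of radius $h$ centered on $K$. So there are $O(1/h)$ such pixels.

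For each of them choose $X\in\hat P\cap K$. We apply Section 3, in pixel units, to $v_h$ and the step $u_X$, whose values we normalize to $0$ and $1$. By compactness of $K$, one value of $M$ serves for all $X$. We take it large enough that $P\subset\{|r|<L\}$. With $Z$ as in Lemma 3.2, put

$$\beta_P=\mu_{v_h}(Z)+|p|(Z)+\sum_{P'\subset Z}\Big|\int_{P'}(v_h-u_X)\Big|.$$

The sets $Z$ have bounded overlap and shrink to $K$. The convergence of $\tau_h$, the continuity of $z$, the uniformity in (19) and the assumption on $Aw$ therefore give $\sum_P\beta_P=o(1/h)$.

By (6) and Lemma 3.2(a) with $\kappa=\beta_P+\sqrt{\beta_P}$,

$$\int_P|v_h-u_X|\le C\big(\beta_P+\beta_P^{1/4}\big).$$

By Hölder's inequality the sum of these terms is $o(1/h)$. So is $\sum_P\int_P|u-u_X|$. In the original units, these pixels thus contribute $o(h)$. We conclude by letting $\varepsilon\to0$. □

*Remark.* Neither shading nor edges parallel to the grid can be dropped from the right-hand side. If $u$ depends only on $y$, then $Au$ is itself a zoom, because $A$ does not increase the variation in $y$. Its error is of order $h$ if $u$ is smooth and not constant. The same is true if $u=\mathbf 1_{\{1/3<y<2/3\}}$ and $3$ does not divide $N$.

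We now come to the discrete zoom by an integer factor $k$. Let $\epsilon=h/k$, let $\nabla^\epsilon$ be the periodic forward difference quotient of step $\epsilon$, and let $J_\epsilon(g)=\int|\nabla^\epsilon g|$. Up to scaling and boundary conditions, problem (12) of [3] is

$$\min_g\ \frac{\|Ag-Au\|_2^2}{2\lambda}+J_\epsilon(g),\tag{20}$$

where $g$ is constant on the squares of the grid $\epsilon\mathbb Z^2$.

**Corollary 6.2.** *Let $u\in BV(\Omega)$. As $h\to0$, let $k\to\infty$, however slowly, and let $\lambda=o(h^2)$. Then the solutions $g_h$ of (20) satisfy the conclusion of Theorem 6.1.*

**Proof:** We compare $J$ and $J_\epsilon$ by mollification, as is usual (see [15]). Let $\rho$ be a smooth mollifier of radius $h/\sqrt k$. For every $g\in BV(\Omega)$,

$$\|\rho*g-g\|_1\le\frac{Ch}{\sqrt k}J(g),\qquad\|(\nabla^\epsilon-\nabla)(\rho*g)\|_1\le\frac C{\sqrt k}J(g).$$

For functions on the fine grid we have $J_\epsilon\le J\le\sqrt2J_\epsilon$.

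Let $A_\epsilon$ denote averaging on the fine grid, which commutes with $\nabla^\epsilon$. The function $A_\epsilon(\rho*u)+A(u-\rho*u)$ has the same pixel values as $u$. Using it as a competitor in (20), together with (3), gives

$$\frac{\|A(g_h-u)\|_2^2}{2\lambda}+J_\epsilon(g_h)\le\Big(1+\frac C{\sqrt k}\Big)J(u).$$

It follows that $v_h=\rho*g_h$ satisfies the hypotheses of Theorem 6.1, and that $\|v_h-g_h\|_1=o(h)$. □

For fixed $h$, the same estimates can be applied with a zoom in place of $u$. They show that every $L^1$ cluster point of the solutions of (20), as $k\to\infty$ and $\lambda\to0$, solves (1). Theorems 4.1 and 5.1 therefore apply to these limits.
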